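\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\title{\bf The exact cost of learning the prior in post-selection inference for sparse signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets for selected normal means can be shortened, with no loss of coverage, by tuning them to a prior. Woody, Padilla and Scott showed that under joint selection this tuning can be learned consistently, one parameter value at a time. We determine what learning it costs. Consider the expected total size of all reported sets, minus that of an oracle who knows the prior. For $n$ bounded means under joint selection, the minimax value of this regret is $(1+o(1))(2\pi)^{-1}(\log n\,\log\log n)^{1/2}$. The constant does not depend on the confidence level, the selection threshold or the bound on the means. It is multiplied by $(1-2\beta)^{1/2}$ when the probability of a nonzero mean is at most $n^{-\beta}$, $\beta<1/2$. An explicit procedure with exact finite-sample selective coverage attains it. Under conditional selection, which was left open, our procedure has regret $O(\log n)$, and no smaller power of $\log n$ is attainable for every bound on the means. The two mechanisms therefore differ in difficulty. We also obtain exact coverage and a regret bound after Benjamini--Hochberg selection.
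\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper determines how closely a data-driven confidence procedure for selected parameters can approach the Bayes-optimal one. We work with independent observations $y_i\sim N(\theta_i,1)$, where many of the $\theta_i$ may be zero. A confidence set for $\theta_i$ is reported only if $|y_i|$ exceeds a threshold. It must have its nominal coverage given that event, whatever the means are \citep{wfb,fst}.

\citet{pratt61,pratt63} found the confidence sets of smallest expected size under a given prior. \citet{yuhoff} and \citet{hoffyu} estimated a normal prior from independent data, which preserves coverage. \citet{wps} brought these ``frequentist assisted by Bayes'' (FAB) sets to selective inference, and estimated the prior nonparametrically by predictive recursion. Their sets invert a family of tests indexed by a spending function. Their main theorem says that, under joint selection and at a fixed $\theta$, the estimated spending function approaches an optimal one. It gives no rate, and it does not bound the expected size of the sets. They leave conditional selection and data-dependent thresholds open.

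Later work has addressed neighbouring questions. \citet{cc} describe FAB sets under a general known prior, and \citet{ht} show that conditioning on being the largest observation can force infinite expected width. The empirical Bayes intervals of \citet{akp}, \citet{kimsen} and \citet{xie} aim at average or posterior coverage, and not at coverage for each value of the mean. Sharp regret rates are known for point estimation: for bounded means the total excess squared error has minimax order $(\log n/\log\log n)^2$ \citep{pw,cw}. We know of no published counterpart for selective confidence sets.

We answer three questions: (i) how much size must be lost to the oracle, by any valid procedure; (ii) whether the answer depends on the selection mechanism; and (iii) what remains true when the threshold is chosen from the data. Under joint selection the answer to (i) is exact to first order. It is of smaller order than $n$ times the minimax squared Hellinger risk for the marginal density, which is $\log n/\log\log n$ \citep{cw}. Bounding the excess size by that risk would therefore not reveal it.

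\section{Selection-adjusted inference and its regret}
\label{sec:setup}

\subsection{Spending functions and selection mechanisms}

Fix $\alpha\in(0,1/2)$ and the selection region $S=\{y:|y|>t\}$, where $t\ge0$. The case $t=0$ is inference without selection. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The selection probability and truncated density are
\[
p(\theta)=\int_S\phi(y-\theta)\dee y,\qquad f_S(y;\theta)=\phi(y-\theta)\one(y\in S)/p(\theta),
\]
and $F_S$ is the corresponding distribution function. For $w\in[0,1]$ put
\[
A_w(\theta)=[a_w,b_w],\qquad a_w=F_S^{-1}(\alpha w;\theta),\qquad b_w=F_S^{-1}(\alpha w+1-\alpha;\theta).
\]
This interval has probability $1-\alpha$ under $f_S(\cdot;\theta)$. Every spending function $w:\RR\to[0,1]$ thus gives a confidence set $\{\theta:y\in A_{w(\theta)}(\theta)\}$ with exact selective coverage.

To measure size, let $\theta_1,\dots,\theta_n$ be independent draws from a prior $G$. We use the two mechanisms of \citet{yek}, under the names given to them by \citet{wps}. Under \emph{joint selection} we observe independent $y_i\sim N(\theta_i,1)$ and report sets for the units with $y_i\in S$. Here we put $\cX=\RR$ and $\nu=G$. Under \emph{conditional selection} we observe independent $y_i\sim f_S(\cdot;\theta_i)$ and report every unit. Here we put $\cX=S$ and $\nu(\mathrm du)=G(\mathrm du)/p(u)$. In both cases define, for all real $y$,
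\[
h(y)=\int e^{uy-u^2/2}\,\nu(\mathrm du),\qquad m(y)=\phi(y)h(y),\qquad \ell(y)=\log h(y).
\]
The observations are then independent with density $m$ on $\cX$.

\subsection{The oracle}

By Fubini's theorem, the expected Lebesgue measure of the set reported for one unit, counted as zero if the unit is not selected, is $\int H(w(\theta);\theta)\dee\theta$, where
\[
H(w;\theta)=\int_{A_w(\theta)\cap S}m(y)\dee y .
\]
This is the objective of \citet{wps}, multiplied under joint selection by the marginal probability of selection. For fixed $\theta$ define the likelihood ratio
\[
r(y)=p(\theta)m(y)/\phi(y-\theta)=p(\theta)\exp\{\theta^2/2+\ell(y)-\theta y\}.
\]

\begin{lemma}
\label{lem:oracle}
Fix $\theta$. Let $E^\star=\{w\in(0,1):r(b_w)<r(a_w)\}$ and let $w^\star=w^\star(\theta)$ be its measure.
\begin{enumerate}
\item[(i)] $H(\cdot;\theta)$ is absolutely continuous, with derivative $\alpha\{r(b_w)-r(a_w)\}$ almost everywhere. It is minimized at $w^\star$, uniquely if $G\ne\delta_\theta$.
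\item[(ii)] If $G\neq\delta_\theta$, choose $\lambda$ with $\int_{r\le\lambda}f_S=1-\alpha$. Every $\gamma:S\to[0,1]$ with $\int\gamma f_S\ge1-\alpha$ satisfies
\[
\int_S\gamma m-H(w^\star;\theta)\ \ge\ \int_S|\gamma-\one(r\le\lambda)|\,|1-\lambda/r|\,m .
\]
If $r(a_w)=r(b_w)$ for some $w\in(0,1)$, this common value may be taken as $\lambda$.
\item[(iii)] For measurable $E\subset(0,1)$ define $w_E$ by $\int_0^{w_E}(b_w-a_w)\dee w=\int_E(b_w-a_w)\dee w$. Then
\[
H(w_E;\theta)-H(w^\star;\theta)\le\alpha\int_0^1|r(b_w)-r(a_w)|\,|\one_E(w)-\one_{E^\star}(w)|\dee w .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

Parts (i) and (ii) combine Pratt's use of the Neyman--Pearson lemma with convexity of the likelihood ratio; without selection, see \citet[Theorem 3.1]{cc}. Part (iii) reduces the choice of $w$ to a family of decisions about the sign of $r(b_w)-r(a_w)$. It is the basis of our construction.

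A \emph{procedure} $\cC=(\cC_1,\dots,\cC_n)$ consists of sets that may depend on all the data, with $\one(\theta\in\cC_i)$ jointly measurable. It is \emph{valid} if
\begin{equation}
\label{eq:valid}
\Pr\nolimits_{\theta_1,\dots,\theta_n}(\theta_i\in\cC_i\mid y_i\in S)\ge1-\alpha\qquad\text{for all $i$ and all }(\theta_1,\dots,\theta_n)\in\RR^n .
\end{equation}
Its \emph{regret} is its expected total size minus that of the oracle:
\[
\cR_n(\cC,G)=\sum_{i=1}^nE_G\{|\cC_i|\one(y_i\in S)\}-n\int H(w^\star(\theta);\theta)\dee\theta .
\]
If $G$ is supported on $[-B,B]$, then $r$ is strictly monotone for $|\theta|>B$, and there $w^\star(\theta)=\one(\theta>B)$. The finite endpoint of the acceptance region is then $\theta+O(1)$, so the oracle's term is finite.

For a valid procedure, averaging \eqref{eq:valid} over the other means shows that Lemma~\ref{lem:oracle}(ii) applies to $\gamma(y)=\Pr_G(\theta\in\cC_i\mid y_i=y)$. Writing $y_{-i}$ for the other observations, we get
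\begin{equation}
\label{eq:lagrange}
\cR_n(\cC,G)\ge\sum_{i=1}^nE_G\int_S\!\int\big|\one\{\theta\in\cC_i(y,y_{-i})\}-\one\{r(y)\le\lambda\}\big|\,\Big|1-\frac{\lambda}{r(y)}\Big|\dee\theta\ m(y)\dee y .
\end{equation}
In particular, no valid procedure does better than the oracle.

\subsection{A heuristic example}

The following calculation is not used in the proofs, but it explains the rate. Let $G$ be close to $\delta_0$ and let $|y|$ be large. The endpoint of the oracle set nearer to zero is the value of $\theta$ at which $r(y)=\lambda$. A relative error $\Delta$ in $m(y)$ moves this endpoint by about $|\Delta|/|y|$, which costs about $\Delta^2/(2|y|)$ in the inner integral of \eqref{eq:lagrange}. For a bounded prior, $h$ is statistically indistinguishable from a polynomial of degree $k\approx\log n/\log\log n$. Fitting such a polynomial gives $E\Delta^2\approx k^{1/2}/\{\pi n\,m(y)\}$ when $|y|\ll k^{1/2}$. This suggests a regret of
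\[
\frac{k^{1/2}}{2\pi}\int_{1<|y|<k^{1/2}}\frac{\mathrm dy}{|y|}=\frac{k^{1/2}\log k}{2\pi}.
\]

\section{A minimax empirical Bayes procedure}
\label{sec:proc}

\subsection{Estimating the marginal density}

For $B>0$ and $0\le\beta<1/2$, let $\cG_n(B,\beta)$ be the class of priors on $[-B,B]$ with $G(\RR\setminus\{0\})\le n^{-\beta}$. When $\beta=0$ this is the class $\cG(B)$ of all priors on $[-B,B]$. In the normal model the theorem of \citet{wps} also needs bounded means, since its assumption A5, with $\theta_3=\theta_2$, requires $\exp\{(\theta_1-\theta_2)^2\}$ to be bounded.

We estimate $h$ directly, by a local polynomial. Let $k$ be the least integer with $k!\ge n^{1-2\beta}(2+2B)^{2k}$. By Stirling's formula,
\begin{equation}
\label{eq:k}
k\sim\frac{(1-2\beta)\log n}{\log\log n},\qquad k^{1/2}\log k\sim\{(1-2\beta)\log n\,\log\log n\}^{1/2}.
\end{equation}
For $z\in\RR$ put $\omega_z(x)=e^{-B|x-z|}$, and let $K_z$ be the reproducing kernel of the polynomials of degree at most $k$ under the inner product $\int_{\cX}P_1P_2\,\omega_z\phi$. Our estimate for unit $i$ is
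\begin{equation}
\label{eq:hhat}
\hat h_i(y)=\frac1{n-1}\sum_{j\ne i}K_z(y,y_j)\,\omega_z(y_j),\qquad z=\lfloor ky\rfloor/k .
\end{equation}
The weight $\omega_z$ offsets the growth of $h$ away from $z$. Its purpose is to give the same bound on $m(y)$ times the relative variance for every prior in the class.

\subsection{Rearranging the spending function}

The estimate $\hat h_i$ need not be positive or convex, and we do not minimize a plug-in objective. For $|\theta|\le B$ we estimate $E^\star$ by
\[
\hat E_i(\theta)=\{w\in(0,1):\hat h_i(b_w)e^{-\theta b_w}<\hat h_i(a_w)e^{-\theta a_w}\},
\]
and define $\hat w_i(\theta)$ by
\begin{equation}
\label{eq:what}
\int_0^{\hat w_i(\theta)}(b_w-a_w)\dee w=\int_{\hat E_i(\theta)}(b_w-a_w)\dee w .
\end{equation}
For $|\theta|>B$ we put $\hat w_i(\theta)=\one(\theta>B)$. The reported set is $\hat\cC_i=\{\theta\in\RR:y_i\in A_{\hat w_i(\theta)}(\theta)\}$. Like the oracle set, it need not be an interval. Equation \eqref{eq:what} is a weighted form of monotone rearrangement \citep{cfg}. The weight is chosen because $H$ is convex as a function of $\int_0^w(b_u-a_u)\dee u$.

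\subsection{Main minimax result}

The infima below are over all valid procedures. These need not use a spending function or hold out any data, and they may be conservative.

\begin{theorem}
\label{thm:main}
Fix $\alpha\in(0,1/2)$, $t\ge0$, $B>0$ and $\beta\in[0,1/2)$. Under either mechanism, $\hat\cC$ satisfies \eqref{eq:valid} with equality for every $n\ge2$. As $n\to\infty$, the following statements hold.
\begin{enumerate}
\item[(a)] Under joint selection,
\[
\inf_{\cC}\sup_{G\in\cG_n(B,\beta)}\cR_n(\cC,G)\ \sim\sup_{G\in\cG_n(B,\beta)}\cR_n(\hat\cC,G)\ \sim\ \frac{\{(1-2\beta)\log n\,\log\log n\}^{1/2}}{2\pi}.
\]
\item[(b)] Under conditional selection, with $\beta=0$,
\[
\sup_{G\in\cG(B)}\cR_n(\hat\cC,G)=O(\log n).
\]
If $t>0$, then for each $\epsilon>0$ there is $B_0=B_0(\alpha,t,\epsilon)$ such that, for $B\ge B_0$ and all large $n$,
\[
\inf_{\cC}\sup_{G\in\cG(B)}\cR_n(\cC,G)\ge(\log n)^{1-\epsilon}.
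\]
\end{enumerate}
\end{theorem}

\begin{proof}
Coverage follows by conditioning on $y_{-i}$, which fixes $\hat w_i$. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.
\end{proof}

The regret is a sum over all reported sets, whose expected number is of order $n$. In part (a) the excess size per reported set is therefore of order $(\log n\log\log n)^{1/2}/n$. The least favourable priors there are sparse: even for $\beta=0$ they put all but a vanishing fraction of their mass at zero.

\citet{wps} remark that conditional selection is harder to analyse. Part (b) shows that, for large $B$, it is also a harder statistical problem. No data fall in $[-t,t]$, so $m$ is estimated less accurately near $\pm t$. We construct priors for which an endpoint of the oracle acceptance region stays near $t$ over a comparatively long range of $\theta$.

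For our estimator, both conclusions of their theorem hold uniformly in $\theta$ and under both mechanisms. Their condition on the one-sided limit of $H$ is not needed, because $H$ is continuous.

\begin{corollary}
\label{cor:unif}
Take $\beta=0$ and fix $i$. Under either mechanism,
\[
\sup_{G\in\cG(B)}E_G\Big[\sup_{\theta\in\RR}\{H(\hat w_i(\theta);\theta)-H(w^\star(\theta);\theta)\}^4\Big]=O(k^2/n^2).
\]
For each $G\in\cG(B)$ the inner supremum tends to zero almost surely. If $G$ is not a point mass, then also $\sup_\theta|\hat w_i(\theta)-w^\star(\theta)|\to0$ almost surely.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

\section{Thresholds chosen from the data}
\label{sec:bh}

Suppose that sampling is as in joint selection, but that unit $i$ is selected when $|y_i|>t_i$, where $t_i\ge0$ is a function of $y_{-i}$. The procedure of \citet{bh} at level $q^\star\in(0,1)$, applied to two-sided $p$-values, has this form up to null events. Indeed, let $N_i$ be its number of rejections when the $i$th $p$-value is replaced by zero. Then it rejects $i$ exactly when that $p$-value is at most $q^\star N_i/n$, so $t_i=\Phi^{-1}\{1-q^\star N_i/(2n)\}$. This leave-one-out description is standard; see \citet{by}, and see \citet{wfb} and \citet{rtt} for conditional intervals in this setting.

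Under joint selection $\hat h_i$ does not involve the threshold. We form $\hat\cC_i$ as before, with $t_i$ in place of $t$. The oracle also uses $t_i$, and by Lemma~\ref{lem:oracle} it is optimal among sets that are valid given selection and $y_{-i}$. With a subscript for the threshold, the regret is now
\[
\cR_n(\hat\cC,G)=\sum_{i=1}^nE_G\int\{H_{t_i}(\hat w_i(\theta);\theta)-\min_wH_{t_i}(w;\theta)\}\dee\theta .
\]

\begin{theorem}
\label{thm:bh}
Take $\beta=0$. For any such thresholds and any fixed means,
\[
\Pr(\theta_i\in\hat\cC_i\mid y_{-i},\ |y_i|>t_i)=1-\alpha .
\]
For each $t_0\ge0$ there is $C=C(\alpha,B,t_0)$ such that, for all $G\in\cG(B)$ and $n\ge3$,
\[
\cR_n(\hat\cC,G)\le C(\log n\,\log\log n)^{1/2}+2B\sum_{i=1}^n\Pr\nolimits_G(|y_i|>t_i>t_0).
\]
For Benjamini--Hochberg selection, $\cR_n(\hat\cC,G)=O\{(\log n\log\log n)^{1/2}\}$ for every fixed $G\in\cG(B)$.
\end{theorem}

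\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

The coverage statement is the usual conditioning argument. The new part is the regret bound, in which the same observations determine both the threshold and the spending function.

\section{Discussion}

Under joint selection, exact selective coverage is compatible with a total excess size that grows only slightly faster than $(\log n)^{1/2}$. Our results concern the normal model and the estimator \eqref{eq:hhat}. They give no rate for predictive recursion, and we make no claim about how large $n$ must be for the leading term to dominate. The bound $B$ need not be known in Theorem~\ref{thm:main}(a). Since the constant is free of $B$, a diagonal argument gives a sequence $B_n\to\infty$ for which one procedure attains it for every $B$.

Three questions remain. First, we have not found the exact order under conditional selection for a given $B$, and our lower bound suggests that it depends on $B$. Second, the degree $k$ uses $\beta$, and it would be useful to choose it from the data. Third, coverage holds for arbitrary means, but the regret bounds do not cover unbounded priors such as a point mass mixed with a normal distribution.

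\appendix

\section{Preliminary results}
\label{app:prelim}

Throughout, $c$ and $C$ are positive constants that may depend on $\alpha$, $B$, $\beta$ and an upper bound $t_0$ for $t$. Further dependence is shown by subscripts. They do not depend on $n$ or $G$, and $n$ is taken large.

The derivatives $\ell'$, $\ell''$ and $\ell'''$ are the first three cumulants of a distribution on $[-B,B]$. Hence
\begin{equation}
\label{eq:ell}
|\ell(0)|\le C,\qquad|\ell'|\le B,\qquad\ell''\ge0,\qquad|\ell'''|\le2B\ell''.
\end{equation}
In particular, on a fixed bounded interval $\ell''$ lies between two positive constant multiples of $V=\ell''(0)$.

\subsection{Proof of Lemma~\ref{lem:oracle}}

We have $H(w;\theta)=\int_{\alpha w}^{\alpha w+1-\alpha}r\{F_S^{-1}(u;\theta)\}\dee u$, which gives the derivative $H'$. The function $r$ is a mixture of exponentials. It is therefore convex, and strictly so unless $G=\delta_\theta$. As $a_w$ and $b_w$ increase strictly with $w$, the chord slope
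\[
s(w)=\{r(b_w)-r(a_w)\}/(b_w-a_w)
\]
is nondecreasing, and strictly increasing unless $G=\delta_\theta$. Thus $E^\star$ is $(0,w^\star)$ up to an endpoint, and (i) follows.

For (ii), strict convexity shows that $r(Y)$ has a continuous distribution under $f_S$, so $\lambda$ exists. The set $\{r\le\lambda\}$ is an interval, so it agrees with some $A_w(\theta)$ up to an $f_S$-null set. Since $m=rf_S$ on $S$,
\[
\int_S\{\gamma-\one(r\le\lambda)\}m\ \ge\int\{\gamma-\one(r\le\lambda)\}(r-\lambda)f_S=\int_S|\gamma-\one(r\le\lambda)|\,|1-\lambda/r|\,m .
\]
Applied to the indicators of the regions $A_w(\theta)$, this shows that $\int_{S\cap\{r\le\lambda\}}m=H(w^\star;\theta)$. If $r(a_w)=r(b_w)$, then $\{r\le r(a_w)\}=A_w(\theta)$. This proves (ii).

For (iii), suppose that $0<w_E<1$. Then
\[
\{\one_E(w)-\one(w<w_E)\}\{s(w)-s(w_E)\}(b_w-a_w)\ge0 .
\]
Integrating, and using the definition of $w_E$, gives $\int_0^{w_E}H'\le\int_EH'$. This is also true, with equality, if $w_E\in\{0,1\}$. Subtract $\int_0^{w^\star}H'=\int_{E^\star}H'$ and recall that $E^\star=\{H'<0\}$. \qed

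\subsection{Polynomial inequalities}

Let $\|\cdot\|_q$ be the norm of $L^q(\phi)$, let $\psi_j$ be the orthonormal Hermite polynomials in $L^2(\phi)$, and put $\varphi_j=\phi^{1/2}\psi_j$. We use the following classical facts \citep[see][]{szego}, of which the second is Cram\'er's inequality:
\[
e^{uy-u^2/2}=\sum_{j\ge0}\frac{u^j\psi_j(y)}{(j!)^{1/2}},\qquad|\varphi_j|\le1,\qquad\varphi_N''=(y^2/4-N-1/2)\varphi_N .
\]
Put $W_N=(\varphi_N')^2+(N+1/2-y^2/4)\varphi_N^2$. The Christoffel--Darboux formula reads $\sum_{j<N}\varphi_j^2=W_N-\varphi_N^2/2$. For even $N$ we have $\varphi_N(0)^2\sim1/(\pi N^{1/2})$, and for odd $N$ we have $\varphi_N'(0)^2=N\varphi_{N-1}(0)^2$. Since $W_N'=-y\varphi_N^2/2$,
\begin{equation}
\label{eq:sonin}
W_N(0)-|y|/2\le W_N(y)\le W_N(0)\sim N^{1/2}/\pi .
\end{equation}
Consequently
\begin{equation}
\label{eq:chris}
\sum_{j\le N}\varphi_j(y)^2\le\{1+o(1)\}N^{1/2}/\pi
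\end{equation}
uniformly in $y\in\RR$, with asymptotic equality uniformly in $|y|\le N^{1/2}/\log N$. By Cauchy--Schwarz, the right side of \eqref{eq:chris} bounds $\phi(y)P(y)^2/\|P\|_2^2$ for polynomials $P$ of degree at most $N$. For such $P$, hypercontractivity \citep{nelson} gives $\|P\|_q\le q^{N/2}\|P\|_2$ for $q\ge2$.

\begin{lemma}
\label{lem:poly}
If $P$ has degree at most $N\ge1$, then
\[
\|P\|_2^2\le C^N\int_SP^2\phi,\qquad\sup_S\phi P^2\le CN\int_SP^2\phi .
\]
\end{lemma}

\begin{proof}
Expand $P$ in the orthonormal Legendre polynomials of $I=[t,t+N^{1/2}]$. Cauchy--Schwarz gives $P(x)^2\le C^N(1+|x|N^{-1/2})^{2N}\int_IP^2$. As $\phi\ge C^{-N}$ on $I$, this is at most $C^N\exp(2N^{1/2}|x|)\int_SP^2\phi$. Integration against $\phi$ proves the first bound.

For any $Q$ of degree at most $N$, \eqref{eq:chris} gives $\sup\phi Q^2\le CN^{1/2}\|Q\|_2^2$. So an interval $|v|\le cN^{-1/2}$ carries at most half of $\|Q\|_2^2$, and therefore
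\[
\sup\phi Q^2\le CN\int Q(v)^2\phi(v)\min(1,|v|)\dee v .
\]
Write $P(x)=P_0(v)+xP_1(v)$, where $v^2=x^2-t^2$ and $P_0,P_1$ are even polynomials. Put $F=P_0^2+(tP_1)^2+(vP_1)^2$. On $S$ we have $\phi(x)P(x)^2\le2e^{-t^2/2}\phi(v)F(v)$, while
\[
\int_SP^2\phi=e^{-t^2/2}\int_{\RR}F(v)\phi(v)\frac{|v|}{(v^2+t^2)^{1/2}}\dee v .
\]
Apply the inequality for $Q$ to each of the three squares in $F$.
\end{proof}

\subsection{Accuracy of the local polynomial}

Drop the index $i$ and put
\[
\Delta(y)=\frac{\hat h(y)}{h(y)}-1,\qquad\sigma(y)^2=\frac{\Lambda}{n\,m(y)},\qquad T=2(\log n)^{1/2}.
\]
Here $\Lambda=k^{1/2}/\pi$ under joint selection, and $\Lambda=Ck$ under conditional selection, with $C$ as in Lemma~\ref{lem:poly}. Let $Z_R$ be the supremum of $|\Delta|$ on $\cX\cap[-R,R]$.

\begin{lemma}
\label{lem:est}
Uniformly in $G\in\cG_n(B,\beta)$ and $y\in\cX\cap[-T,T]$, and for each fixed $R$,
\[
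E\Delta(y)^2\le\{1+o(1)\}\sigma(y)^2,\qquad E\Delta(y)^4\le C\sigma(y)^4,\qquad EZ_R^4\le C_R(\Lambda\log k/n)^2 .
\]
\end{lemma}

\begin{proof}
\emph{The kernel.} We localize with a fast decreasing polynomial, a standard device in approximation theory \citep{it}. For $0<\delta\le T$ let $j$ be the least odd integer above $2eT/\delta$, and put
\[
Q_\delta(x)=\frac{\sin(j\arcsin u)}{ju},\qquad u=\frac{x}{2T}.
\]
This is a polynomial of degree $j-1$ with $Q_\delta(0)=1$. Its modulus is at most $1$ for $|x|\le2T$, and at most $1/e$ for $\delta\le|x|\le2T$. Let
\[
Q=(Q_{T^{-1/4}})^{\lceil BT^{1/2}\rceil}\,(Q_{T^{1/2}})^{\lceil BT\rceil}.
\]
Its degree is $O(T^{7/4})=o(k)$. Splitting the range of $|x|$ at $T^{-1/4}$ and $T^{1/2}$ shows that $Q(x)^2e^{B|x|}\le\exp(BT^{-1/4})$ for $|x|\le2T$.

For a polynomial $F$ of degree at most $2k$, hypercontractivity and Lemma~\ref{lem:poly} give
\begin{equation}
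\label{eq:range}
\int_{|x|>T}F^2\phi\le n^{-1}\|F\|_4^2\le n^{-1}C^k\int_{\cX}F^2\phi=o(1)\int_{\cX}F^2\phi .
\end{equation}
Take $F(x)=P(x)Q(x-y)$, where $P$ has degree at most $k$. Use \eqref{eq:chris} under joint selection and Lemma~\ref{lem:poly} under conditional selection, and then \eqref{eq:range}. Since $|y-z|\le1/k$,
\[
\phi(y)P(y)^2\le\{1+o(1)\}\Lambda\int_{\cX\cap[-T,T]}F^2\phi\le\{1+o(1)\}\Lambda\int_{\cX}P^2\omega_z\phi .
\]
The choice $P=K_z(y,\cdot)$ gives $\phi(y)K_z(y,y)\le\{1+o(1)\}\Lambda$.

\emph{Variance and bias.} Put $\kappa(x)=K_z(y,x)\omega_z(x)$. By \eqref{eq:ell}, $\omega_z(x)h(x)\le h(z)=\{1+o(1)\}h(y)$ for all $x$. Hence $E\kappa(y_j)^2\le h(z)K_z(y,y)$, and $\operatorname{var}\Delta(y)\le\{1+o(1)\}\sigma(y)^2$.

The $j$th Hermite coefficient of $h$ is $(j!)^{-1/2}\int u^j\nu(\mathrm du)$. For $j\ge1$ its modulus is at most $Cn^{-\beta}B^j(j!)^{-1/2}$. Let $\rho$ be the part of the expansion above degree $k$. By the choice of $k$, both $\|\rho\|_2$ and $\sup\phi^{1/2}|\rho|$ are at most $C2^{-k}n^{-1/2}$. The kernel reproduces $h-\rho$, so the bias of $\hat h(y)$ is $\int_{\cX}\kappa\rho\phi-\rho(y)$. Cauchy--Schwarz now gives
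\[
|E\Delta(y)|\le C2^{-k}h(y)^{-1/2}\sigma(y)=o\{\sigma(y)\},
\]
because $|\ell(y)|\le C+BT=o(k)$.

\emph{Higher moments.} Let $4\le q\le4+\log k$. We have $E|\kappa(y_j)|^q\le h(z)\|K_z(y,\cdot)\|_q^q$. By hypercontractivity, Lemma~\ref{lem:poly} and \eqref{eq:range},
\[
\|K_z(y,\cdot)\|_q^2\le(Cq)^ke^{B(2T+1)}K_z(y,y)\le n^{o(1)}/\phi(y).
\]
Thus $\{E|\kappa(y_j)|^q\}^{1/q}\le n^{1/2+o(1)}h(y)\sigma(y)$. Rosenthal's inequality, in the form given by \citet[Theorem 4.1]{pinelis}, states that independent centred variables satisfy
\[
\Big(E\Big|\sum X_j\Big|^q\Big)^{1/q}\le Cq^{1/2}\Big(\sum EX_j^2\Big)^{1/2}+Cq\Big(\sum E|X_j|^q\Big)^{1/q}
\]
with an absolute constant. It yields
\[
\{E|\Delta(y)|^q\}^{1/q}\le C\{q^{1/2}+n^{1/q-1/2+o(1)}\}\sigma(y)\le Cq^{1/2}\sigma(y).
\]
Taking $q=4$ proves the second claim.

Finally, $\cX\cap[-R,R]$ is a union of $O(k)$ intervals on each of which $\hat h-E\hat h$ is a polynomial of degree at most $k$. By Markov's inequality for derivatives, its supremum modulus on such an interval is at most twice its maximum modulus over a grid of $O(k^2)$ points. Also $h$ and $m$ are bounded above and below on $[-R,R]$. Sum the $q$th moments over these $O(k^3)$ points, with $q=4+\log k$, to obtain the third claim.
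\end{proof}

\section{Proof of the upper bounds}
\label{app:upper}

\subsection{Reduction to errors of sign}

There is no regret from $|\theta|>B$. For $|\theta|\le B$, call $(w,\theta)$ \emph{misclassified} if $w$ lies in exactly one of $\hat E(\theta)$ and $E^\star$. By Lemma~\ref{lem:oracle}(iii), the excess size for one unit, given $y_{-i}$, is at most $U_t+U_t'$. Here
\[
U_t=\alpha\int_{-B}^B\int_{1/2}^1|r(b_w)-r(a_w)|\,\one(\text{misclassified})\dee w\dee\theta ,
\]
and $U_t'$ is the same integral over $w<1/2$. Reflection of the line exchanges the two and preserves the conclusions of Lemma~\ref{lem:est}. So it suffices to bound $U_t$ from those conclusions.

For $w\ge1/2$ and $|\theta|\le B$ we have $|a_w|\le R_0$ for a constant $R_0$. We also have $r(a_w)\le C$ and $b_w-a_w\ge c$. Outside a null set both endpoints lie in $S$. Write $a=a_w$, $y=b_w$ and
\[
D=\log\{r(y)/r(a)\}=\ell(y)-\ell(a)-\theta(y-a).
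\]
Since $\alpha\dee w=f_S(y;\theta)\dee y$, the quantity $U_t$ is the integral of $m(y)|1-e^{-D}|$ over the misclassified pairs $(y,\theta)$. This integrand is at most $m(y)+Cf_S(y;\theta)$. Hence $U_t\le C$, and the range $y>T$ contributes at most $C\Phi(B-T)=o(1/n)$ for each $\theta$.

A pair is misclassified when exactly one of the inequalities $D<0$ and $1+\Delta(y)<e^{-D}\{1+\Delta(a)\}$ holds. This implies
\begin{equation}
\label{eq:mis}
|1-e^{-D}|\le|\Delta(y)|+e^{-D}|\Delta(a)| .
\end{equation}
We split the range $y\le T$ at a large constant $R\ge R_0+t_0+B+2$.

\subsection{The central range}

We first prove a margin condition, in the sense used for plug-in classifiers \citep{at}. Uniformly over $G\in\cG(B)$ and $t\le t_0$,
\begin{equation}
\label{eq:margin}
\big|\{(w,\theta):w\ge1/2,\ |\theta|\le B,\ b_w\le R,\ |D|\le x\}\big|\le C_Rx\qquad(x>0).
\end{equation}
Write $D=(b_w-a_w)(\zeta-\theta)$, where $\zeta=\int_0^1\ell'\{a_w+u(b_w-a_w)\}\dee u$. By \eqref{eq:ell}, the partial derivatives of $\zeta$ in its two endpoints lie between $c_RV$ and $C_RV$.

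For fixed $w$, each endpoint is nondecreasing in $\theta$ and jumps at most once, from $-t$ to $t$. Elsewhere its derivative is $-\partial_\theta F_S/f_S\le C_R$. If $V$ is below a small constant depending on $R$, then $\zeta-\theta$ has $\theta$-derivative at most $-1/2$ on each of at most three intervals. This gives \eqref{eq:margin}. Otherwise fix $\theta$. As $f_S\le C$, we have $a_{w'}-a_w\ge c(w'-w)$ for $w'>w$. So $\zeta$ increases in $w$ at rate at least $c_R$, and \eqref{eq:margin} follows again.

On this range $|D|\le C_R$, so $|r(b_w)-r(a_w)|\le C_R|D|$. By \eqref{eq:mis}, misclassification implies $|D|\le C_R\{|\Delta(b_w)|+|\Delta(a_w)|\}$. By \eqref{eq:margin}, the contribution to $U_t$ is at most
\begin{equation}
\label{eq:centralsup}
C_RZ_R^2 .
\end{equation}
For fixed $t$, the fourth moments in Lemma~\ref{lem:est} give a better bound on its expectation:
\begin{equation}
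\label{eq:central}
C_R\iint|D|\min\{1,(\Lambda/n)^2D^{-4}\}\dee w\dee\theta\le C_R\Lambda/n .
\end{equation}
The last step applies \eqref{eq:margin} on dyadic ranges of $|D|$.

\subsection{The tail range}

Now fix $y\in(R,T]$. Then $a=a(y,\theta)$ solves $F_S(y;\theta)-F_S(a;\theta)=1-\alpha$. Thus $a>t$ exactly when $F_S(y;\theta)-F_S(t;\theta)>1-\alpha$. The left side increases in $y$. Its $\theta$-derivative is the covariance of $Y$ and $\one(t<Y\le y)$ under $f_S(\cdot;\theta)$. As $y\to\infty$, this converges uniformly in $|\theta|\le B$ and $t\le t_0$ to the covariance of $Y$ and $\one(Y>t)$, which is at least $c$.

For large $R$ there is therefore a point $\theta_y\in[-B,B]$, nonincreasing in $y$, such that $a<-t$ to its left and $a>t$ to its right. On either side $|\partial_\theta a|\le C$, and so
\begin{equation}
\label{eq:slope}
\partial_\theta D=-(y-a)+\{\theta-\ell'(a)\}\partial_\theta a=-y+O(1).
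\end{equation}
If $|\theta_y|<B$, the left and right limits of $D$ at $\theta_y$ are
\[
D_y^-=\ell(y)-\ell(-t)-\theta_y(y+t),\qquad D_y^+=\ell(y)-\ell(t)-\theta_y(y-t).
\]
Let $J_y=[D_y^-,D_y^+]$ if $|\theta_y|<B$ and $D_y^-<D_y^+$, and let $J_y$ be empty otherwise. As a function of $\theta\ne\theta_y$, $D$ takes each value in $J_y$ at most twice, and every other value at most once.

Fix $\delta\in(0,1/4]$ and put $Z=Z_{R_0}$. The event $Z>\delta$ contributes at most $C\one(Z>\delta)$, whose expectation is $o(1/n)$. Suppose that $Z\le\delta$.

If $|\Delta(y)|>\delta$, then \eqref{eq:mis} gives $|1-e^{-D}|\le3|\Delta(y)|$. These $y$ contribute at most $6B\int_R^Tm|\Delta|\one(|\Delta|>\delta)\dee y$. The expectation of this is at most
\begin{equation}
\label{eq:large}
C_\delta\int_R^Tm\min(\sigma,\sigma^4)\dee y=C_\delta\frac\Lambda n\int_R^T\min(\sigma^{-1},\sigma^2)\dee y\le C_\delta\frac\Lambda n ,
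\end{equation}
because $(\log\sigma)'=(y-\ell')/2\ge1$ for $y\ge R$.

If $|\Delta(y)|\le\delta$, misclassification puts $D$ between $0$ and $\log\{1+\Delta(a)\}-\log\{1+\Delta(y)\}$. So $D$ lies within $2Z$ of the segment joining $0$ to $-\log\{1+\Delta(y)\}$. This enlarged segment does not depend on $\theta$. Its points satisfy $|x|\le4\max\{|\Delta(y)|,Z\}$, and the integral of $|x|$ over it is at most $(1/2+C\delta)\Delta(y)^2+C_\delta Z^2$. Use $|1-e^{-D}|\le e^{4\delta}|D|$ and change variable from $\theta$ to $D$ by \eqref{eq:slope}. These $y$ contribute at most
\begin{equation}
\label{eq:tail}
\int_R^T\frac{e^{4\delta}m(y)}{y-C}\Big\{\big(\tfrac12+C\delta\big)\Delta(y)^2+C_\delta Z^2+\Omega_y\Big\}\dee y ,
\end{equation}
where
\[
\Omega_y=\int_{J_y}|x|\,\one\{|x|\le4|\Delta(y)|\}\dee x\le16\Delta(y)^2 .
\]

Take $\delta=1/4$, fix $R$, and replace $\Omega_y$ by $16\Delta(y)^2$. Note that $\log T\sim\frac12\log k$. Together with \eqref{eq:centralsup}, \eqref{eq:large} and Lemma~\ref{lem:est}, we obtain a random variable $\bar U$ such that
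\begin{equation}
\label{eq:crude}
U_t+U_t'\le\bar U,\qquad E\bar U\le C\Lambda\log k/n .
\end{equation}
Under conditional selection $\Lambda\log k=O(\log n)$, which proves the upper bound in Theorem~\ref{thm:main}(b). Under joint selection $\Delta$ and $m$ do not depend on $t$, so one $\bar U$ serves for all $t\le t_0$.

\subsection{The sharp constant}

Fix $t$. The term $\Omega_y$ comes from the gap in $S$, and we must show that it is negligible. If $|J_y|\le\delta\sigma(y)$, then $E\Omega_y\le4|J_y|E|\Delta(y)|\le C\delta\sigma(y)^2$. If $\operatorname{dist}(0,J_y)\ge\sigma(y)/\delta$, then
\[
E\Omega_y\le16E[\Delta(y)^2\one\{4|\Delta(y)|\ge\sigma(y)/\delta\}]\le C\delta^2\sigma(y)^2 .
\]
Call $y$ \emph{exceptional} if neither condition holds. We claim that any two exceptional points $y<y'$ satisfy $y'\le C_\delta y$.

Put $g(x)=\ell(x)-\theta_{y'}x$ and $L=|J_{y'}|=g(-t)-g(t)$, so that $L>\delta\sigma(y')$. Let $M=\max\{-g'(t+1),g'(t+2)\}$. By \eqref{eq:ell} and convexity,
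\[
cV\le g'(t+2)-g'(t+1)\le2M,\qquad L\le-2tg'(-t)\le2t(M+CV).
\]
So $M\ge c_1L$ for a constant $c_1\in(0,1)$. Next, $\theta_{y'}\le\theta_y$ and $(\log\sigma)'\ge1$ give
\[
g(y)-g(t)\ge D_y^+>-\sigma(y)/\delta\ge-e^{-(y'-y)}L/\delta^2 .
\]
Either $y'-y\le C_\delta$, and the claim holds, or $g(y)-g(t)\ge-c_1L/2$. Assume the latter.

If $g'(t+2)\ge c_1L$, then $g'(y)\ge c_1L$. Otherwise $g'(t+1)\le-c_1L$, so $g(t+1)\le g(t)-c_1L$ and $g(y)-g(t+1)\ge c_1L/2$. In both cases $g'(y)\ge c_1L/(2y)$. As $y'$ is exceptional,
\[
\frac L{\delta^2}>\frac{\sigma(y')}\delta>D_{y'}^-=g(y')-g(t)-L\ge L\Big\{\frac{c_1(y'-y)}{2y}-2\Big\}.
\]
This proves the claim.

The integral of $1/y$ over the exceptional points is therefore at most $C_\delta$, and at those points $E\Omega_y\le C\sigma(y)^2$. Take expectations in \eqref{eq:tail}, and add \eqref{eq:central} and \eqref{eq:large}. Uniformly in $G\in\cG_n(B,\beta)$,
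\[
\frac{n}{\Lambda}EU_t\le\{\tfrac12+C\delta+o(1)\}\log T+C_\delta\Phi(B-R)\log k+C_{\delta,R}.
\]
Divide by $\log k$. Let $n\to\infty$, then $R\to\infty$, then $\delta\to0$. Adding the same bound for $U_t'$ shows that the supremum of the regret is at most $\{1/2+o(1)\}\Lambda\log k$. With $\Lambda=k^{1/2}/\pi$ and \eqref{eq:k}, this is the upper bound in Theorem~\ref{thm:main}(a). \qed

\section{Proof of the lower bounds}
\label{app:lower}

In this appendix $k$ is chosen afresh. We perturb $h$ by polynomials. Hermite perturbations have been used in lower bounds for normal mixtures by \citet{kim} and \citet{pw}.

\begin{lemma}
\label{lem:moment}
Let $I$ be a compact interval of positive length and let $P$ have degree at most $k$. There is a function $\chi$ on $I$ with $\int_I\chi=\int P\phi$ and $\sup|\chi|\le C_I^k(k!)^{1/2}\|P\|_2$, such that $\tilde P(y)=\int_Ie^{uy-u^2/2}\chi(u)\dee u$ satisfies
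\[
\|\tilde P-P\|_2+\sup\phi^{1/2}|\tilde P-P|\le C_I^k(k!)^{-1/2}\|P\|_2 .
\]
\end{lemma}

\begin{proof}
Write $P=\sum c_j\psi_j$, with $c_j=0$ for $j>k$. Let $\chi$ be the polynomial of degree at most $2k$ with $\int_Iu^j\chi=c_j(j!)^{1/2}$ for $j\le2k$. The orthonormal Legendre polynomials of $I$ of degree at most $2k$ have coefficients bounded by $C_I^k$. Expanding $\chi$ in them gives the bound on $\sup|\chi|$. The Hermite coefficients of $\tilde P-P$ vanish up to order $2k$. The moduli of the others sum to at most $\sup|\chi|\sum_{j>2k}C_I^j(j!)^{-1/2}$. Now use $(2k)!\ge(k!)^2$ and $|\varphi_j|\le1$.
\end{proof}

\subsection{Joint selection}

\emph{The priors.} Fix $0<\epsilon<1-2\beta$ and put
\[
k=\Big\lfloor\frac{(1-2\beta-\epsilon)\log n}{\log\log n}\Big\rfloor,\qquad\eta=n^{-\beta-\epsilon/4},\qquad\tau=kn^{-1/2}.
\]
Apply Lemma~\ref{lem:moment} on $[-B,B]$ to $\psi_1,\dots,\psi_k$, obtaining $\chi_j$ and $\tilde\psi_j$. For $\xi\in[-\tau,\tau]^k$ let $G_\xi$ have mass $1-\eta$ at zero, together with density $\eta/(2B)+\sum\xi_j\chi_j$ on $[-B,B]$. The sum integrates to zero and is bounded by $n^{-\beta-\epsilon/2+o(1)}=o(\eta)$. Thus $G_\xi\in\cG_n(B,\beta)$.

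We have $h_\xi=h_0+\sum\xi_j\tilde\psi_j\ge1-\eta$. By Lemma~\ref{lem:moment}, the Fisher information matrix $\mathcal I(\xi)$ of one observation is therefore at most $1+o(1)$ times the identity.

Put $X(x)=\sum_{j=1}^k\xi_j\psi_j(x)$ and $s_x=\{n\phi(x)\}^{-1/2}$, so that $|X(x)|\le k^2s_x$. For $|x|\le k^{1/2}$ we have $s_x=n^{-1/2+o(1)}$ and, uniformly in $x$ and $\xi$,
\begin{equation}
\label{eq:base}
|h_0(x)-1|+|\ell_0'(x)|\le C\eta e^{B|x|},\qquad\ell_0''(x)\ge c\eta,\qquad\ell_\xi(x)=\ell_0(x)+X(x)+o(s_x).
\end{equation}
For the middle bound, $\ell_0''$ is a posterior variance. This is at least the posterior mass at zero, which exceeds $1/2$, times the posterior second moment, which is at least $c\eta$. The last relation uses $k^2\eta\exp(Bk^{1/2})\to0$ and $k^4s_x\to0$.

\emph{The oracle boundary.} Fix $y\in[\log k,\ k^{1/2}/\log k]$. All estimates below are uniform in $y$ and $\xi$. As $\alpha<1/2=F_S(-t;0)$, there is $c_0>0$ such that $F_S(-t;\theta)>\alpha$ for $|\theta|\le c_0$. For these $\theta$ and for $y'\ge y-1$, the endpoint $a(y',\theta)$ of Appendix~\ref{app:upper} is bounded, lies below $-t$, and is smooth.

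Let $D_0(\theta)$ be the function $D$ for the prior $G_0$ at this $y$. By \eqref{eq:slope} and \eqref{eq:base}, $D_0'=-y+O(1)$ and $D_0(0)=O(y\eta e^{By})$. Hence $D_0$ maps an interval $\Theta_y$ onto $[-k^2s_y,k^2s_y]$, and $|\theta|\le C\eta e^{By}=o(1)$ on $\Theta_y$. We claim that under $G_\xi$,
\begin{equation}
\label{eq:linear}
\log\{r(y)/\lambda\}=D_0(\theta)+X(y)+o(s_y)\qquad(\theta\in\Theta_y).
\end{equation}

Put $g_\xi(x)=\ell_\xi(x)-\theta x$, $a=a(y,\theta)$ and $\rho=k^3s_{y+1}/\eta=o(1)$. If $|y'-y|\le\rho$, then $|a(y',\theta)-a|\le C\phi(y-1)\rho$. By \eqref{eq:base},
\begin{equation}
\label{eq:inner}
|g_\xi\{a(y',\theta)\}-g_0(a)|\le Ck^2n^{-1/2}+C\eta e^{By}\phi(y-1)\rho=o(s_y),
\end{equation}
where the last step uses $y\ge\log k$. Also $|g_0(y)-g_0(a)|\le k^2s_y$ and $g_0''\ge c\eta$ on $[a,y+1]$. Comparing $g_0$ with its chord through $a$ and $y$ gives
\[
\pm\{g_\xi(y\pm\rho)-g_0(a)\}\ge c\eta\rho-Ck^2s_{y+1}\ge s_y .
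\]
So $g_\xi(y')=g_\xi\{a(y',\theta)\}$ for some $y'$ with $|y'-y|\le\rho$. By Lemma~\ref{lem:oracle}(ii) we may take $\lambda=r\{a(y',\theta)\}$. Then \eqref{eq:linear} follows from \eqref{eq:base} and \eqref{eq:inner}.

\emph{Reduction to estimation.} Let $\cC$ be valid, fix $i$, and let $\varsigma=o(s_y)$ bound the remainder in \eqref{eq:linear}. Let $\Xi$ be the image of $\cC_i(y,y_{-i})\cap\Theta_y$ under $\theta\mapsto x=-D_0(\theta)$. Put $\hat X=k^2s_y-|\Xi|$, which is a function of $y_{-i}$ and does not involve $\xi$.

If $\hat X>X(y)$, then $\Xi$ omits a subset of $[X(y),k^2s_y]$ of measure at least $\hat X-X(y)$. If $\hat X<X(y)$, then $\Xi$ contains a subset of $[-k^2s_y,X(y)]$ of measure at least $X(y)-\hat X$. By \eqref{eq:linear}, the oracle accepts when $x>X(y)+\varsigma$ and rejects when $x<X(y)-\varsigma$. Moreover $|1-\lambda/r(y)|\ge\{1-o(1)\}(|x-X(y)|-\varsigma)_+$. The inner integral in \eqref{eq:lagrange} is therefore at least
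\begin{equation}
\label{eq:quad}
\frac{1-o(1)}{2y}\,\big(|\hat X-X(y)|-\varsigma\big)_+^2 .
\end{equation}

Give the $\xi_j$ independent densities $\tau^{-1}\cos^2\{\pi\xi_j/(2\tau)\}$, each of which has Fisher information $\pi^2/\tau^2=o(n)$. The van Trees inequality \citep{gl} states that, for any nonzero $u\in\RR^k$ and any estimator based on at most $n$ observations,
\[
E(\hat X-u^\top\xi)^2\ge\frac{|u|^4}{n\sup_\xi u^\top\mathcal I(\xi)u+\pi^2|u|^2/\tau^2}.
\]
Take $u_j=\psi_j(y)$. The asymptotic equality in \eqref{eq:chris} gives
\[
E\{\hat X-X(y)\}^2\ge\{1-o(1)\}k^{1/2}s_y^2/\pi .
\]
As $\varsigma=o(s_y)$, the same bound holds for the mean of the square in \eqref{eq:quad}.

Multiply \eqref{eq:quad} by $m_\xi(y)\ge(1-\eta)\phi(y)$ and integrate over $y$. The same argument, with the same priors, applies to negative $y$. Summing over $i$,
\[
\sup_\xi\cR_n(\cC,G_\xi)\ge\{1-o(1)\}\,2\int_{\log k}^{k^{1/2}/\log k}\frac{k^{1/2}}{2\pi y}\dee y=\{1-o(1)\}\frac{k^{1/2}\log k}{2\pi}.
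\]
Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:main}(a). \qed

\subsection{Conditional selection}

Fix $t>0$ and an integer $d\ge2$ with $2/d<\epsilon$. Constants may now depend on $t$, $d$ and the prior $G_0$ constructed next.

\emph{A prior whose oracle endpoint stays near $t$.} For large $\theta$, the acceptance region that starts at $t$ ends at
\[
b=\theta+\Phi^{-1}\{\Phi(t-\theta)+(1-\alpha)p(\theta)\}.
\]
Let $\theta=\vartheta(b)$ be the inverse function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. As $b\to\infty$, the function $\vartheta(b)-b+z_\alpha$ and each of its derivatives are $O(e^{-b})$. Put $\Psi(b)=(b-t)\vartheta(b)$. We construct a prior $G_0$, a point $b_0>t$ and a number $\kappa>0$ such that
\begin{equation}
\label{eq:tangent}
\ell_0(b)-\ell_0(t)-\Psi(b)=-\kappa(b-b_0)^d+O(|b-b_0|^{d+1}).
\end{equation}

Let $\chi_*$ be the $N(0,2)$ density, whose moment generating function is $\exp(x^2)$. Fix $L$ large. Every vector of moments of orders $0,\dots,d$ close enough to that of $\chi_*$ is then realized by a function $\chi$ on $[-L,L]$ with $\chi_*/2\le\chi\le2\chi_*$, which depends continuously on the vector. To see this, truncate $\chi_*$ to $[-L,L]$ and correct its moments by a polynomial of degree at most $d$ on $[-1,1]$.

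Put $\mu=2b_0-z_\alpha-t$. For $0\le\eta\le e^{-\Psi(b_0)}$, consider the derivatives at $x=0$, of orders $0,\dots,d$, of
\[
\exp\{\Psi(b_0+x)-\Psi(b_0)-\mu x-\kappa x^d\}-\eta e^{-\mu x}.
\]
As $\kappa\to0$ and $b_0\to\infty$ they converge to those of $\exp(x^2)$, uniformly in $\eta$. Fix $\kappa$ small and $b_0$ large, let $\chi_\eta$ have these moments, and define
\[
h_0(b_0+x)=\eta+\int_{-L}^Le^{(\mu+u)x}\chi_\eta(u)\dee u .
\]
Then $\log h_0(b_0+x)=\Psi(b_0+x)-\Psi(b_0)-\kappa x^d+O(|x|^{d+1})$. Moreover,
\[
0<h_0(t)-\eta\le2e^{-(\mu-L)(b_0-t)}<e^{-\Psi(b_0)},
\]
because $\mu\sim2b_0$ and $\Psi(b_0)\sim b_0^2$. By continuity, some $\eta>0$ in the permitted range gives $h_0(t)=e^{-\Psi(b_0)}$. This proves \eqref{eq:tangent}.

Multiplying $h_0$ by a constant does not affect \eqref{eq:tangent}. Normalize it so that $\int_S\phi h_0=1$. It is then the function $h$ of a prior $G_0$ under conditional selection. This prior has an atom at zero, so $h_0\ge c$. The rest of it has a density bounded below on $I=[\mu-L,\mu+L]$. Set $B_0=\mu+L$.

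\emph{A perturbation concentrated at the threshold.} Take $k$ even with $k\sim\log n/(2\log\log n)$, and define the polynomial of degree $k$
\[
P(x)=\frac{\psi_{k+1}(v)}{v\,\psi_{k+1}'(0)},\qquad v^2=x^2-t^2 .
\]
Write $\varphi=\varphi_{k+1}$. By \eqref{eq:sonin}, $\varphi'(0)^2\asymp k^{1/2}$, and $\varphi(v)^2\le C\min(k^{-1/2},k^{1/2}v^2)$ for $|v|\le k^{1/2}$. Using $\int\varphi^2=1$ for the remaining $v$, we obtain
\begin{equation}
\label{eq:Pnorm}
\int_SP^2\phi\le Ck^{-1/2}\int\frac{\varphi(v)^2}{|v|(v^2+t^2)^{1/2}}\dee v\le\frac{C\log k}k .
\end{equation}
Near $b_0$ we have $P=O(k^{-1/4})$. For $|v|\le1$ the differential equation gives $|\varphi''(v)|\le Ck^{5/4}|v|$, so $P(x)=1+O(kv^2)$. In particular $P(x)=1+o(1)$ when $0\le x-t\le Ck^{-2}$.

Lemma~\ref{lem:poly} gives $\|P\|_2\le C^k$. Apply Lemma~\ref{lem:moment} on $I$ to obtain $\chi$ and $\tilde P$. Then $\tilde P$ also satisfies the final bound in \eqref{eq:Pnorm}, is $o(1)$ near $b_0$, and is $1+o(1)$ when $0\le x-t\le Ck^{-2}$.

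Put $\tau^2=k/(n\log k)$. Since $\tau\sup|\chi|\le n^{-1/4+o(1)}$, the normalized version $h_1$ of $h_0+\tau\tilde P$ belongs to a prior $G_1\in\cG(B_0)$. Also $\ell_1'-\ell_0'\to0$ uniformly on bounded sets. The $\chi^2$ divergence between the two laws of one observation is at most $C\tau^2\int_S\tilde P^2\phi/h_0\le C/n$. The Kullback--Leibler divergence between the two laws of $y_{-i}$ is therefore at most $C$. By the inequality $\int\min(f_0,f_1)\ge\frac12\exp\{-\mathrm{KL}(f_1,f_0)\}$ \citep[Lemma 2.6]{tsy}, the minimum of their densities has integral at least $c$.

\emph{The two oracles disagree.} Let $\theta=\vartheta(b)$ with $k^{-2/d}\le b-b_0\le2k^{-2/d}$. These $\theta$ fill an interval of length at least $ck^{-2/d}$. For $j=0,1$ put $g_j(x)=\ell_j(x)-\theta x$. At $\theta=\vartheta(b_0)$, the strictly convex function $g_0$ takes equal values at $t$ and $b_0$. By continuity, for all our $\theta$ both $g_j'$ are at most $-c$ in a fixed neighbourhood of $t$, and at least $c$ in a fixed neighbourhood of $b_0$.

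For $a\in[t,t+c]$ let $b(a)$ be the right endpoint of the acceptance region that starts at $a$. It is smooth and increasing. Thus $D_j(a)=g_j\{b(a)\}-g_j(a)$ has derivative between $c$ and $C$. By \eqref{eq:tangent}, $-D_0(t)\asymp k^{-2}$, so $D_0$ has a zero $x_0$ with $x_0-t\asymp k^{-2}$. The properties of $\tilde P$ give $-D_1(x_0)\asymp\tau$, so $D_1$ has a zero $x_1$ with $x_1-x_0\asymp\tau$.

By Lemma~\ref{lem:oracle}(ii), we may take $\lambda=r(x_j)$ under $G_j$. On the middle third of $[x_0,x_1]$, the oracle for $G_0$ accepts and the oracle for $G_1$ rejects. Under both priors $|1-\lambda/r|\,m\ge c\tau$ there. At each such pair $(y,\theta)$, any procedure disagrees with one of the two oracles. Adding \eqref{eq:lagrange} for the two priors gives
\[
\cR_n(\cC,G_0)+\cR_n(\cC,G_1)\ge c\,n\tau^2k^{-2/d}=\frac{c\,k^{1-2/d}}{\log k}.
\]
As $2/d<\epsilon$, this exceeds $2(\log n)^{1-\epsilon}$ for large $n$. This completes the proof of Theorem~\ref{thm:main}(b). \qed

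\section{Proofs of the additional results}
\label{app:extra}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
For $|\theta|>B$ we have $\hat w_i=w^\star$. For $|\theta|\le B$, a misclassified $w$ satisfies
\[
|r(b_w)-r(a_w)|\le r(b_w)|\Delta(b_w)|+r(a_w)|\Delta(a_w)| .
\]
As in Appendix~\ref{app:upper}, the $w$ with an endpoint outside $[-T,T]$ contribute $o(1/n)$, uniformly in $\theta$. Lemma~\ref{lem:oracle}(iii) gives
\[
\sup_\theta\{H(\hat w_i(\theta);\theta)-H(w^\star(\theta);\theta)\}\le2\int_{S\cap[-T,T]}m|\Delta|+o(1/n).
\]
By Minkowski's inequality and Lemma~\ref{lem:est}, the right side has $L^4$ norm at most $C(\Lambda/n)^{1/2}\int m^{1/2}\le C(k/n)^{1/2}$. The fourth moments are summable in $n$, which gives almost sure convergence.

By dominated convergence,
\[
H(w;\theta)=\int_S\one\{\alpha w\le F_S(y;\theta)\le\alpha w+1-\alpha\}\,m(y)\dee y
\]
is jointly continuous on $[0,1]\times[-B,B]$. If $G$ is not a point mass, the minimizer $w^\star(\theta)$ is unique, and hence continuous in $\theta$. By compactness, $H(w;\theta)-H(w^\star(\theta);\theta)$ is then bounded away from zero on $\{|w-w^\star(\theta)|\ge\epsilon\}$ for every $\epsilon>0$. The last claim follows.
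\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bh}]
Given $y_{-i}$, both $t_i$ and $\hat w_i$ are fixed, which proves exact coverage. If $t_i\le t_0$, the conditional excess size is at most the variable $\bar U$ of \eqref{eq:crude}. If $t_i>t_0$, it is at most $2B\Pr_G(|y_i|>t_i\mid y_{-i})$, since only $|\theta|\le B$ contributes. Summing over $i$ gives the displayed bound for large $n$. The remaining $n$ are covered by enlarging $C$, as the regret never exceeds $2Bn$.

Now use the Benjamini--Hochberg thresholds. If $G\ne\delta_0$, then $\Pr_G(|y_1|>x)/\Phi(-x)\to\infty$ as $x\to\infty$. Choose $t_0$ with $q^\star\Pr_G(|y_1|>t_0)>4\Phi(-t_0)$. Let $M_i$ count the $j\ne i$ with $|y_j|>t_0$. By Hoeffding's inequality, $q^\star M_i/n\ge2\Phi(-t_0)$ except with probability exponentially small in $n$. On that event $N_i\ge M_i$, and so $t_i\le t_0$. The sum in the bound therefore tends to zero.

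If $G=\delta_0$, that sum is at most the expected number of rejections. Making exactly $j$ rejections requires at least $j$ of the $p$-values to be at most $q^\star j/n$. By Chernoff's bound this has probability at most $(q^\star e^{1-q^\star})^j$. As $q^\star e^{1-q^\star}<1$, the expected number of rejections is bounded.
\end{proof}

\end{document}
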